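# Decision scoring rules for known evidence structures: characterization and undecidability

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a principal who asks a risk-neutral expert what to do, follows his advice, and pays him a bounded amount that depends on the outcome. She knows the evidence structure: there are finitely many states, the state and her action determine a distribution over outcomes, and the expert may hold any belief about the state. Each of her finitely many actions is uniquely best at some belief. We ask in which such models honest advice can be incentivized.

We first characterize the models in which a scoring rule can charge the expert for a bad recommendation at least in proportion to the harm it does. The condition is a form of cyclic monotonicity in which cycles branch as the expert learns. These are also exactly the models in which a possibly randomizing principal can guarantee regret ε with a budget of O(1/ε), against an expert who disregards losses below one dollar.

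We then show that the basic existence questions are undecidable, even for bounded numbers of states, actions and outcomes. If the principal's utility is a function of the outcome, no algorithm decides whether a strictly proper decision scoring rule exists. If it need not be, no algorithm decides whether even the best action can be elicited. In the latter setting, the number of contracts needed has no computable bound, and the budget can grow as ε^(−γ+o(1)) for a dense set of exponents γ ∈ (1,2).

**Keywords:** mechanism design, proper scoring rules, principal-expert problems, cyclic monotonicity, partial monitoring, undecidability

## 1 Introduction

Consider a firm that hires a consultant to choose among several strategies. The firm has a model of its market. It knows which conditions are possible and what each strategy would lead to under each of them. The consultant knows how likely the conditions are. The firm will carry out whatever he recommends, so it will never see what the other strategies would have produced. Can it pay him so that he names the best strategy? Can it also get an honest forecast of the result? And can it find out, by inspecting its model, whether this is possible?

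For pure prediction these questions are easy, since strictly proper scoring rules always exist (Savage, 1971; Gneiting and Raftery, 2007). Oesterheld and Conitzer (2019) answer them for a firm that knows nothing about how the outcomes of different actions are related. That firm can elicit the best action by selling shares in its project, but the only part of the forecast it can elicit is the expected utility. They point out that knowledge of the evidence structure allows further scoring rules, and they leave a characterization for arbitrary evidence structures open (their footnote 3).

We study this problem when the expert may hold any belief over a finite set of states. We also allow the principal to care about more than she can write into a contract.

In Section 2, we characterize when the best action can be elicited with a positive *margin*, meaning that bad advice costs the expert at least a fixed multiple of what it costs the principal (Theorem 5). The obstacle is a cycle in which the expert acquires valuable information and then returns to his starting belief through changes that the principal can hardly observe.

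In Section 3, we show that such cycles can simulate probabilistic automata. For bounded scoring rules, this has the following consequences (Theorem 9, Corollary 10 and Theorem 11).

1. When utility is a function of the outcome, as in Oesterheld and Conitzer, it is undecidable whether the best action and an honest forecast can be elicited together.
2. When utility need not be a function of the outcome, it is undecidable whether the best action can be elicited. Neither answer has finite, mechanically checkable certificates in general.
3. In the second setting, eliciting one out of a fixed number of actions can require a finite menu of contracts whose size exceeds any computable bound.
4. Randomization does not remove the difficulty. Linear algebra tells us whether regret ε is attainable for every ε > 0. But it is undecidable whether the budget this takes is of order 1/ε or roughly 1/ε², and a dense set of exponents in between occurs.

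The interaction has one expert, one report and one decision. Undecidability arises because ties between actions link the payments for different reports, and these links form arbitrarily long chains.

### 1.1 General notation

We write Δ(X) for the distributions on a finite set X and identify an element of X with its point mass. Stochastic matrices are column-stochastic, and ‖·‖ is the ℓ₁ norm. Interiors are relative to the affine hull of the simplex.

Every affine function on a simplex has the form p ↦ c·p. We say that c *supports* G at p if c·q ≤ G(q) for all q, with equality at p. For a function f on a simplex, its homogeneous extension to nonnegative vectors is f̃(x) = ‖x‖f(x/‖x‖), with f̃(0) = 0. If f is convex and Lipschitz, then f̃ is convex, subadditive and Lipschitz.

The letter C denotes positive constants that depend only on the model and may change from line to line. We use Hoffman's (1952) bound: for every matrix D there is a constant C such that, whenever {x : Dx ≤ b} is nonempty, the distance from any x to this set is at most C‖(Dx − b)⁺‖.

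## 2 Eliciting under a known evidence structure

### 2.1 Setting

A *model* has finite sets of states Θ, actions A and outcomes Ω. Each action a has a stochastic matrix P_a ∈ ℝ^(Ω×Θ) and a utility vector u_a ∈ ℝ^Θ. The expert (he) holds an arbitrary belief p ∈ Δ := Δ(Θ). Under this belief, action a produces the outcome distribution P_a p and gives the principal (she) expected utility u_a·p. Define

$$U(p)=\max_a u_a\cdot p,\qquad r_a(p)=U(p)-u_a\cdot p,\qquad \Delta_a=\{p:r_a(p)=0\},\qquad N_a=\ker P_a .$$

Thus r_a is the regret of a, and Δ_a is the set of beliefs at which a is optimal. We call N_a the *blind space* of a. It consists of the changes of belief that cannot be detected when a is taken.

We assume throughout that there are at least two actions and that each is the unique optimum at some belief. Utility is *contractible* if there is a function u: Ω → ℝ with u_a = P_aᵀu for all a. The setting of Oesterheld and Conitzer is the contractible model in which Θ = Ω^A and P_a selects the a-th coordinate.

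A *decision scoring rule* (DSR) is a bounded function s: A × Δ(Ω) × Ω → ℝ. The expert reports an action a and a forecast P̂. The principal takes a, observes ω, and pays s(a, P̂, ω). The expected payment is c·p, where c = P_aᵀs(a, P̂, ·).

This vector c is orthogonal to N_a. Conversely, every c ⊥ N_a arises from payments of size at most C‖c‖. The *value* G(p) is the supremum of c·p over all reports, and the *loss* of a report at p is G(p) − c·p.

**Definition 1.** A report (a, P̂) is *honest* at p if p ∈ Δ_a and P̂ = P_a p. A DSR is *proper* if at every belief some honest report has zero loss. A proper DSR

- is *right-action proper* if every report with zero loss recommends an optimal action;
- is *strictly proper* if every report with zero loss is honest;
- has *margin* ρ > 0 if at every p, every report recommending a has loss at least ρr_a(p).

The format of the report is no restriction. Consider any menu of contracts, each consisting of an action and a payment schedule, with uniformly bounded payments. Suppose that a best contract always exists and that every best contract has an optimal action. To the report (a, P̂), attach a contract for a that is best at some p with P_a p = P̂. If there is none, pay a very low constant. Any two candidates for the same report earn the same under P̂, so this gives a right-action proper DSR.

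We also want to compare DSRs with what a randomizing principal can do. For this we let the expert be slightly unreliable, for instance because he has a private stake of less than a dollar in the decision.

**Definition 2.** A *mechanism with budget B* is a menu of contracts (π, s), where π ∈ Δ(A) and s: A × Ω → [0,B]. The expected payment of a contract is c·p, with c = Σ_a π_a P_aᵀs(a,·). Value and loss are defined as before. The mechanism *guarantees regret ε* if at every p, every contract with loss below 1 satisfies

$$r_\pi(p):=\sum_a\pi_a r_a(p)\le\varepsilon .$$

We write B(ε) for the infimum of the budgets of such mechanisms.

Taking the closure of a menu preserves its value and its guarantee. We therefore assume that best contracts exist.

### 2.2 Only observable differences matter

Call G: Δ → ℝ *invariant* if G(p) = G(q) whenever p, q ∈ Δ_a and p − q ∈ N_a for some a.

**Lemma 1.** *The value of a proper DSR is convex, Lipschitz and invariant.*

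*Proof.* The value is a supremum of linear functions with bounded coefficients, so it is convex and Lipschitz. In the interior of Δ_a, the action a is the only optimum, since an action tied with a there would have the same utility vector. At such a belief, G(p) is the expected score of (a, P_a p), which depends on p only through P_a p. For arbitrary p, q ∈ Δ_a with p − q ∈ N_a, mix both with the same interior point and let its weight tend to zero. ∎

The next lemma goes from values back to scoring rules.

**Lemma 2.** *Let G be Lipschitz, and let G − ρU be convex for some ρ > 0.*

*(i) For each a and p ∈ Δ_a there is a vector c, which is a limit of tangents of G at interior points of Δ_a, such that*

$$c\cdot p=G(p)\quad\text{and}\quad G(q)-c\cdot q\ge\rho\, r_a(q)\ \text{ for all }q. \tag{1}$$

*Its entries are bounded by max|G| + 2 Lip(G).*

*(ii) If G is invariant, then it is the value of a DSR with margin ρ. This DSR uses finitely many contracts if G is piecewise linear. It is strictly proper if G is not affine on any segment [p,q] ⊆ Δ_a with p − q ∉ N_a.*

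*Proof.* (i) The function G is convex, so it is differentiable at a dense set of interior points of Δ_a. If c is its tangent at such a point, then c − ρu_a is tangent to the convex function G − ρU. This gives (1). The bound on the entries is immediate, and we reach all other points of Δ_a by taking limits.

(ii) Invariance makes these vectors orthogonal to N_a. For each P̂ ∈ P_aΔ_a, choose p ∈ Δ_a with P_a p = P̂, and let the report (a, P̂) earn the corresponding c. All other reports earn a sufficiently low constant. Every honest report has zero loss by invariance, and (1) gives the margin. A piecewise linear G has only finitely many tangents.

Finally, suppose that the report built from p has zero loss at q. Then q ∈ Δ_a, and G is affine on [p,q]. Under the last hypothesis, P_a q = P_a p, so the report is honest at q. ∎

### 2.3 The budget of a randomizing principal

A mechanism with small regret must change its payments sharply wherever the best action changes.

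**Lemma 3.** *Suppose that a mechanism guarantees regret ε, that p ± k ∈ Δ, and that*

$$U(p+k)+U(p-k)-2U(p)>2\varepsilon .$$

*Let c⁺ and c⁻ be the payment vectors of best contracts at p + k and p − k. Then (c⁺ − c⁻)·k ≥ 1/2.*

*Proof.* Let π be the lottery of the contract chosen at p − k. The sum r_π(p+k) + r_π(p−k) is at least the displayed second difference. Since r_π(p−k) ≤ ε, we get r_π(p+k) > ε. Hence (c⁺ − c⁻)·(p+k) ≥ 1. Subtract the inequality (c⁺ − c⁻)·(p−k) ≤ 0. ∎

**Proposition 4.** *In every model, B(ε) = Ω(1/ε) as ε → 0. If all differences u_a − u_b are orthogonal to N := ⋂_a N_a, then B(ε) = O(1/ε²). Otherwise B(ε) = ∞ for all small ε.*

*Proof.* Choose a line on which U has a kink. Lemma 3 applies there with ‖k‖ ≤ Cε, and gives B‖k‖ ≥ 1/2.

Suppose that the orthogonality condition holds. Fix a₀ and write u_a − u_{a₀} = Σ_b P_bᵀs_{ab}. For each a, offer the lottery π that takes a with probability 1 − ε and a uniform action otherwise. When b is taken, pay s_{ab}/(επ_b), plus a common constant that makes all payments nonnegative. This contract has loss r_a/ε. The budget is O(1/ε²), and the guaranteed regret is O(ε).

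If the condition fails, some k ∈ N has u_a·k ≠ u_b·k for two regions Δ_a, Δ_b that share a facet. So U has a kink in direction k at an interior belief. Every contract has c·k = 0, which contradicts Lemma 3 for small ε. ∎

### 2.4 Characterization

**Definition 3.** A *walk* is a finite rooted tree whose nodes carry beliefs. At an internal node with belief p, one of the following happens.

- *Learning.* The children q_i are reached with probabilities w_i, where Σ w_i q_i = p. The *gain* of the step is the value of this information, Σ w_i U(q_i) − U(p).
- *Swapping.* There is one child q, with p, q ∈ Δ_a and p − q ∈ N_a for some a.
- *Jumping.* There is one arbitrary child q. The *length* of the step is ‖p − q‖.

The gain and length of a walk are the expected totals along a random path from the root to a leaf. A walk is *closed* if all leaves carry the belief of the root.

**Theorem 5.** *For every model, the following are equivalent.*

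1. *Some DSR has a positive margin.*
2. *B(ε) = O(1/ε).*
3. *liminf εB(ε) < ∞ as ε → 0.*
4. *There is an invariant Lipschitz function G such that G − U is convex.*
5. *There is an L such that the gain of every closed walk is at most L times its length.*

*Proof.* For 1 ⇒ 2, multiply a rule with margin ρ by 1/(ρε) and add a constant. The implication 2 ⇒ 3 is trivial, and 4 ⇒ 1 is Lemma 2.

"3 ⇒ 4". Take mechanisms with regrets ε_n → 0 and budgets K/ε_n. Divide their values by their budgets. The resulting functions G_n are convex, 1-Lipschitz and [0,1]-valued. Along a subsequence, they converge uniformly to some G.

Let p, q be interior to Δ_a with p − q ∈ N_a. A best contract at p puts probability O(ε_n) on actions other than a. So G_n(q) ≥ G_n(p) − O(ε_n), and likewise with p and q exchanged. Hence G(p) = G(q), and G is invariant by continuity.

Now restrict attention to any segment, with direction k. Suppose that the slope of U rises by j > 0 at an inner point p of the segment. For large n, Lemma 3 applies to the step (3ε_n/j)k. After division by the budget, it gives two vectors with (c⁺ − c⁻)·k ≥ j/(6K). Their subsequential limits both support G at p. So the slope of G rises by at least j/(6K) at p. Since U is affine between its kinks, 6KG − U is convex on every segment.

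"4 ⇒ 5". Let L be the Lipschitz constant of G. In expectation, a learning step raises G by at least its gain. A swap leaves G unchanged, and a jump lowers it by at most L times its length. Over a closed walk, the total change is zero.

"5 ⇒ 4". Fix a belief p₀. Let G(p) be the infimum of L·length − gain over the walks from p whose leaves all carry p₀. A single jump shows that G(p) ≤ L‖p − p₀‖. Prefixing a jump from p₀ closes any such walk, so G(p) ≥ −L‖p − p₀‖.

Prefixing an arbitrary jump shows that G is L-Lipschitz. Prefixing a swap, in either direction, shows that G is invariant. Prefixing a learning step gives

$$G(p)\le\sum_i w_iG(q_i)-\Big(\sum_i w_iU(q_i)-U(p)\Big),$$

which says that G − U is convex. ∎

### 2.5 Interpretation

A rule with a margin must pay for valuable information, and it cannot charge for a swap. So it cannot exist if swaps and further learning can undo the acquisition of such information.

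For example, take two states and identify beliefs with [0,1]. Let three actions be optimal on the three thirds of the interval, and let only the middle one have an informative outcome. From 1/3, learn whether the belief is 0 or 2/3. This step has positive gain. Swap 0 for 1/3. From 2/3, learn whether the belief is 1/3 or 1, swap 1 for 2/3, and repeat. After n repetitions, close the walk with a jump, which is needed with probability 2^(−n−1). Condition 5 fails.

In the other direction, suppose that some vector d has u_a − d ⊥ N_a for all a. Then G(p) = U(p) − d·p satisfies condition 4. This covers contractible utility, where the rule is a fixed share in the project. It also covers every two-action model with u_a − u_b ⊥ N_a ∩ N_b, because (N_a ∩ N_b)^⊥ = N_a^⊥ + N_b^⊥. So with two actions, either a DSR has a margin or even randomization cannot make regret vanish.

### 2.6 Related work

#### 2.6.1 Oesterheld and Conitzer

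Lemma 1 extends the observation of Oesterheld and Conitzer (2019, Lemma 1) that the expert must be indifferent between equally good recommendations. In their model, any two forecasts with the same mean can be tied, so the value depends only on the mean. In a general model only some forecasts can be tied, and the pattern of ties determines what can be elicited.

#### 2.6.2 Othman and Sandholm, and Chen et al.

Othman and Sandholm (2010) identified the incentive problem of deterministic decision rules. Chen, Kash, Ruberry and Shnayder (2014) resolve it by randomizing and weighting scores by inverse probabilities. The upper bound in Proposition 4 is their idea. Wang and Pfeiffer (2023) avoid randomization by scoring an observable proxy, and Hudson (2024) does so by letting equally informed experts compete.

#### 2.6.3 Eliciting when the state is revealed

If every action reveals the state, then a multiple-choice question can be elicited exactly when its answers form a power diagram (Lambert and Shoham, 2009). One contract per answer then suffices. Zermeño (2011) studies principal-expert problems in which only some actions reveal the state.

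#### 2.6.4 Cyclic monotonicity

The equivalence of conditions 4 and 5 adapts Rochet's (1987) shortest-path construction, with trees in place of paths. Rahman (2024) gives a closely related duality for payments that depend on verifiable signals, comparing the profit from a deviation with its detectability. What Theorem 5 adds is the form of the cycles for decision problems, and the equivalence with a linear budget for randomized mechanisms.

## 3 Deciding whether a scoring rule exists

### 3.1 Setting

We show that models can express arbitrary systems of averaging inequalities for an unknown convex function.

**Definition 4.** A *system* consists of a finite set V, two distinct elements y⁻, y⁺ ∈ V, and a nonempty finite list of constraints

$$g(T_0z)\le\frac1m\sum_{j=1}^m g(T_jz)\qquad\text{for all }z\in\Delta(V). \tag{2}$$

Each constraint has its own m ≥ 1 and its own rational stochastic V × V matrices T₀, …, T_m. A *solution* is a convex Lipschitz function g on Δ(V) that satisfies all constraints. It is *strict* if all inequalities are strict, and *separating* if g(y⁺) > g(y⁻).

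We say that g has *slack* η if it satisfies (2) with η added on the right. Let κ(η) be the supremum of g(y⁺) − g(y⁻) over convex 1-Lipschitz functions with slack η. The function g(x) = ηx(y⁺) and rescaling show, respectively, that

$$\kappa(\eta)\ge\eta\quad(0\le\eta\le1),\qquad \kappa(K\eta)\le K\kappa(\eta)\quad(K\ge1). \tag{3}$$

**Theorem 6.** *From a system, one can compute the following models with rational entries.*

*(a) Provided that every T₀ is invertible, a model with contractible utility that has a strictly proper DSR if and only if the system has a strict solution.*

*(b) A model that has a right-action proper DSR if and only if the system has a separating solution. In that case it has a DSR with a positive margin, which uses finitely many contracts if the solution is piecewise linear. In all cases, for small ε,*

$$\frac{1}{C\,\varepsilon\,\kappa(\varepsilon)\log(1/\varepsilon)}\le B(\varepsilon)\le\frac{C}{\varepsilon\,\kappa(\varepsilon)}. \tag{4}$$

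*Model (a) has |V|(1 + Σ(m+2)) states, where the sum is over constraints. Model (b) has one more. The numbers of actions and outcomes are bounded by a function of the number of states.*

Sections 3.2–3.4 prove this theorem.

### 3.2 From systems to models

#### 3.2.1 States

The set Θ consists of V and, for each constraint, m + 2 fresh copies S, V₀, …, V_m of V. We call V and its copies *blocks*. In model (b), we add one state t.

We specify subsets Φ ⊆ Θ, called *scenarios*, with linear maps Λ_Φ that describe what is observable within them.

- For each copy R, the *wire* R ∪ V has Λ(x_R, x_V) = T_R x_R + x_V. Here T_R = T₀ if R is S or V₀, and T_R is the identity otherwise.
- For each constraint, the *hub* S ∪ V₀ ∪ … ∪ V_m has

$$\Lambda(x_S,x_0,\dots,x_m)=Jx_S+(x_0,\dots,x_m),\qquad Jz=\frac{(z,T_1z,\dots,T_mz)}{m+1}.$$

- In model (b), there are two more scenarios. The wire {t, y⁻} has the map that moves all mass to y⁻. The *test edge* {t, y⁺} has the identity map.

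Each wire or hub has a *source* (R, S or {t}) and a *target* (its remaining states). Its map sends beliefs on the source to beliefs on the target and fixes beliefs on the target. A subset of a scenario that meets both its source and its target lies in no other scenario.

Call σ ⊆ Θ a *core set* if it lies in some scenario. If σ lies in exactly one scenario Φ, let N(σ) consist of the vectors in ker Λ_Φ that are supported on σ. For all other core sets, let N(σ) = {0}.

#### 3.2.2 Actions and utilities

The actions will be the maximal simplices of a triangulation of Δ. Call a triangulation, together with a convex function U, *regular* if its maximal simplices are exactly the full-dimensional regions of linearity of U. For a vertex b, let λ_b be the continuous function that is affine on each simplex, equals 1 at b, and equals 0 at all other vertices.

We use the standard operation of stellar subdivision (see De Loera, Rambau and Santos, 2010). To *cut* at a face σ with at least two vertices, add its barycenter as a vertex. Replace each maximal simplex containing σ by the |σ| simplices obtained by exchanging one vertex of σ for the barycenter. Replace U by

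$$U-\delta\min_{b\in\sigma}\lambda_b .$$

For small rational δ > 0, the result is again regular. The added term is affine on each new simplex and has a convex kink across each new wall inside an old simplex. It is too small to undo the kinks across the old walls. These finitely many conditions can be checked, so we can compute a suitable δ.

Start with the single simplex Δ and the zero function. Go through the subsets of Θ that are not core sets, and cut at each one that is still a face. A cut at σ destroys exactly the faces containing σ, and every face it creates contains the new vertex. We thus obtain a regular triangulation 𝒯₀, with function U₀, that has two properties:

- the faces with all vertices in Θ are exactly the core sets;
- U₀ vanishes on Θ.

From now on, λ_b refers to 𝒯₀. For a maximal simplex a, let σ_a be the set of its vertices that lie in Θ.

**Model (a)** has one action for each maximal simplex of 𝒯₀. Its utility vectors are the linear pieces of U = U₀, and its blind spaces are N_a = N(σ_a).

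**Model (b)** arises from one further cut, at the test edge. Its utility vectors are the linear pieces of

$$U=U_0-\delta\mu,\qquad \mu=\min(\lambda_t,\lambda_{y^+}).$$

Each maximal simplex containing the test edge splits into a *t-half*, which contains t, and a *y⁺-half*. Each t-half gets the blind space spanned by the difference of point masses y⁺ − t. Each y⁺-half gets the blind space {0}. Uncut simplices keep N(σ_a).

In both models, Δ_a is the simplex a, and a is uniquely optimal in its interior.

#### 3.2.3 Outcomes

Let Π_a be the orthogonal projection onto the zero-sum vectors that are orthogonal to N_a. Its entries are rational and lie in [−1,1]. So (𝟏𝟏ᵀ + Π_a)/|Θ| is a rational stochastic matrix, and its kernel is N_a. We take Ω = A × Θ and let action a produce an outcome in {a} × Θ according to this matrix.

In model (a), the vector u_a vanishes on σ_a, so it is orthogonal to N_a. Different actions have disjoint outcomes, so utility is contractible. The outcome also identifies the action, so it makes no difference here that we let scores depend on the recommendation.

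### 3.3 From solutions to scoring rules

We first extend a solution to all scenarios, and then to the whole simplex.

**Lemma 7.** *Let g be convex and 1-Lipschitz, with |g| ≤ 2 and slack η ∈ [0,1]. Then g extends to a function f on the union of the simplices Δ(Φ) with the following form. On a wire S ∪ V,*

$$f(x)=h_\Phi(\Lambda_\Phi x)-\eta\|x_S\|,$$

*and on every other scenario f(x) = h_Φ(Λ_Φ x). Each h_Φ is convex and C-Lipschitz, and it is piecewise linear if g is. On the test edge, f is affine.*

*In model (a), if η = 0 and g is a strongly convex strict solution, every h_Φ can be chosen strictly convex.*

*Proof.* Prescribe the following functions on the blocks:

$$f_V=g,\qquad f_S=g\circ T_0-\eta,\qquad f_{V_0}=g\circ T_0,\qquad f_{V_j}=g\quad(j\ge1).$$

On the wires R ∪ V, the choice h_Φ = g agrees with these. On {t, y⁻}, let f be the constant g(y⁻). On the test edge, interpolate linearly.

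It remains to treat a hub. The constraint, with slack η, implies

$$f_S(z)\le\frac{f_{V_0}(z)+\sum_{j\ge1}g(T_jz)}{m+1}=\sum_{j=0}^m\tilde f_{V_j}\big((Jz)_j\big). \tag{5}$$

For a belief y on the target, define

$$h(y)=\min\Big\{\tilde f_S(x_S)+\sum_{j=0}^m\tilde f_{V_j}(x_j)\;:\;x\ge0,\ \Lambda x=y\Big\}.$$

This function is convex, and it is piecewise linear if g is. By Hoffman's bound, any point feasible for y is within C‖y − y′‖ of a point feasible for y′. So h is C-Lipschitz.

We check the prescribed values. Suppose that y is supported on one block V_j. Since Jx_S has equal mass in all m + 1 ≥ 2 blocks, feasibility forces x_S = 0. So h(y) = f_{V_j}(y).

Now let y = Jz. For feasible x, the block V₀ shows that d := z − x_S is nonnegative, and (x₀, …, x_m) = Jd. By (5) and subadditivity, the objective is at least

$$\tilde f_S(x_S)+\tilde f_S(d)\ge f_S(z).$$

Equality holds at x_S = z. So h(Jz) = f_S(z), as required.

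Under the last hypothesis, all block functions are strongly convex, because T₀ is invertible. Also, (5) is strict, and uniformly so by compactness. For small γ > 0, the functions f_S − γ‖J·‖₂² and f_{V_j} − γ‖·‖₂² are therefore convex, and the left side of (5) stays below the right side when we substitute them. Construct h from these functions and add γ‖y‖₂². ∎

**Lemma 8.** *Let F be continuous on Δ, and convex and L-Lipschitz on each simplex of 𝒯₀. Then F + KU₀ is convex for all K ≥ CL.*

*Proof.* The function F is L-Lipschitz on Δ. Let p lie in a maximal simplex a of 𝒯₀, and let u be the linear piece of U₀ on a. Choose an L-Lipschitz affine function c that supports the restriction of F to a at p. For any q, let q′ be a nearest point of a. Then

$$c\cdot q-F(q)\le 2L\|q-q'\|\le CL\,\big(U_0(q)-u\cdot q\big),$$

where the last step is Hoffman's bound. So c + Ku supports F + KU₀ at p on all of Δ. A function that is supported at every point is convex. ∎

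For p ∈ Δ, define its *core part* p° = (λ_θ(p))_{θ∈Θ}. On a simplex a of 𝒯₀, this is a linear function of p with support in σ_a. If two beliefs in a differ by a vector k supported on σ_a, then their core parts differ by k and their other barycentric coordinates agree.

#### 3.3.1 Sufficiency in part (a)

Given a strict solution, add a small multiple of ‖·‖₂², then shift and rescale. This gives a strongly convex strict solution to which Lemma 7 applies. Put

$$F(p)=\tilde f(p^\circ)+\sum_{b\notin\Theta}\lambda_b(p)^2,\qquad G=F+(K+1)U,$$

with K as in Lemma 8. Then G − U is convex. Moving along N_a within Δ_a changes neither Λ_Φ p°, nor the other coordinates, nor U. So G is invariant.

Suppose that G is affine on [p,q] ⊆ Δ_a. Then each convex summand is affine there. So λ_b(p) = λ_b(q) for all b ∉ Θ. It follows that q − p = q° − p° and that the two core parts have equal mass. By strict convexity of h_Φ, we get q − p ∈ ker Λ_Φ for any scenario Φ ⊇ σ_a.

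If there is only one such scenario, then q − p ∈ N_a. Otherwise σ_a lies in a single block, on which Λ_Φ is injective, and so p = q. Lemma 2 now gives a strictly proper DSR.

#### 3.3.2 Sufficiency and the upper bound in part (b)

Let g be as in Lemma 7, with D := g(y⁺) − g(y⁻) > 0. Note that D ≤ 2. Put ρ = D/δ and

$$G(p)=\tilde f(p^\circ)+KU_0(p)+\rho U(p)=\tilde f(p^\circ)+(K+\rho)U_0(p)-D\mu(p).$$

By Lemma 8, G − ρU is convex for a constant K that does not depend on g or η. Both max|G| and Lip(G) are at most C.

On a t-half we have μ = λ_{y⁺}, and hence

$$\tilde f(p^\circ)-D\mu(p)=\big(\lambda_t(p)+\lambda_{y^+}(p)\big)\,g(y^-).$$

So G is constant along the blind space there. On an uncut simplex, μ = 0, and moving by k ∈ N_a changes G by at most η‖k‖.

If the system has a separating solution, normalize it and take η = 0. Then G is invariant, and Lemma 2 gives the required DSR.

For the upper bound in (4), take η = ε and choose g with D ≥ κ(ε)/2. For each a and p ∈ Δ_a, take c from Lemma 2(i). Its orthogonal projection c′ onto N_a has norm at most Cε. Fix an action a₀ with blind space {0}. Offer the following contract:

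- with probability 1 − ε, take a and use payments with vector (c − c′)/(1 − ε);
- with probability ε, take a₀ and use payments with vector c′/ε.

If a = a₀, simply take a and use c. The payments are bounded by C, the overall payment vector is c, and the loss is at least ρr_a by (1).

Multiply all payments by 1/(ρε) and shift them to be nonnegative. A contract with loss below 1 now has r_a < ε, and so its regret is at most Cε. Thus B(Cε) ≤ C/(εκ(ε)). By (3), the upper bound follows.

### 3.4 From scoring rules to solutions

#### 3.4.1 Necessity

Let G be the value of a proper DSR in either model, and let g be its restriction to Δ(V). Every wire or hub Φ equals σ_a for some uncut action a. So Lemma 1 gives

$$G(z)=G(\Lambda_\Phi z)\qquad\text{for every belief }z\text{ on the source of }\Phi. \tag{6}$$

By the wires, G equals g∘T₀ on S and on V₀, and equals g on V_j for j ≥ 1. By the hub and convexity,

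$$g(T_0z)=G(Jz)\le\frac{g(T_0z)+\sum_{j\ge1}g(T_jz)}{m+1}. \tag{7}$$

This is (2). Hence g is a solution.

In model (a), suppose that the DSR is strictly proper and that (7) is an equality for some z. The belief p = Jz is the average of beliefs q_j ∈ Δ(V_j). Take an honest report (a, P_a p) with zero loss at p. Its losses at the q_j are nonnegative and average to zero. So it is honest at q₀ too, and q₀ − p ∈ N_a.

But σ_a contains the support of p, which meets both V₀ and V₁. So σ_a lies only in the hub, and N_a lies in the kernel of the hub's map. That map fixes the nonzero vector q₀ − p, a contradiction. Hence g is strict.

In model (b), suppose that the DSR is right-action proper. Write p_τ = (1−τ)t + τy⁺. Every action that is optimal at p_{1/4} is a t-half. It is therefore blind to y⁺ − t and is not optimal at y⁺. So a report with zero loss at p_{1/4} earns G(p_{1/4}) at y⁺ as well, and has positive loss there. By Lemma 1 and (6),

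$$g(y^+)>G(p_{1/4})=G(t)=g(y^-).$$

Hence g is separating.

#### 3.4.2 The lower bound

Take a mechanism for model (b) with budget B and regret ε. Divide all payments by B, and let G be the resulting value. It is convex and 1-Lipschitz. Each payment vector has the form c = Σ π_a c_a, with c_a ∈ [0,1]^Θ and c_a ⊥ N_a.

We first prove an approximate form of (6). Let [p,q] be either a segment [z, Λ_Φ z] from (6) or the segment [t, p_{1/2}]. Put k = q − p. We claim that for every action a and every τ ∈ (0,1),

$$\operatorname{dist}(k,N_a)\le C\,\frac{r_a(p+\tau k)}{\min(\tau,1-\tau)}. \tag{8}$$

The segment lies in a face of the triangulation. On this face, r_a is affine. It is zero at the vertices belonging to a and at least 1/C at the other vertices.

For [t, p_{1/2}], either both endpoints belong to a, and then k ∈ N_a, or the ratio in (8) is at least 1/C. Both cases give (8), since ‖k‖ ≤ 2.

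For [z, Λ_Φ z], let ξ be the total mass that p and q put outside σ_a. The ratio in (8) is at least ξ/C. If σ_a misses the support of p or of q, then ξ ≥ 1 and we are done. Otherwise σ_a meets both source and target, so it lies only in Φ. Then N_a is the kernel of the linear map on ker Λ_Φ that keeps only the coordinates outside σ_a. Hence dist(k, N_a) ≤ Cξ. This proves (8).

Since |c_a·k| ≤ dist(k, N_a), a best contract at p + τk satisfies

$$|c\cdot k|\le\min\Big(2,\ \frac{C\varepsilon}{\min(\tau,1-\tau)}\Big). \tag{9}$$

The number c·k is a subgradient of G along the segment. Integrating gives

$$|G(q)-G(p)|\le C\varepsilon\log(1/\varepsilon).$$

Repeat the derivation of (7) with these errors. It shows that the restriction of G to Δ(V) has slack Cε log(1/ε). We also have |G(p_{1/2}) − G(y⁻)| ≤ Cε log(1/ε), by passing through t. By (3),

$$G(y^+)-G(p_{1/2})\le C\kappa(\varepsilon)\log(1/\varepsilon). \tag{10}$$

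We now bound the same difference from below. By (9) and convexity, τ ↦ G(p_τ) has slope at least −Cε for τ > 1/4. Since U(p_τ) = −δ min(τ, 1−τ), Lemma 3 applies to the two points τ = 1/2 ± 2ε/δ. It shows that the slope rises by at least δ/(4Bε) between them. For small ε, this rise is complete before τ = 3/4, so

$$G(y^+)-G(p_{1/2})\ge\frac{\delta}{16B\varepsilon}-C\varepsilon .$$

Together with (10) and (3), this is the lower bound in (4). The size claims follow from the construction, so Theorem 6 is proved. ∎

### 3.5 Notable impossibilities

#### 3.5.1 No algorithm

A probabilistic automaton has one stochastic matrix for each letter. For a word w, let M_w be the product that applies the letters of w in order. We use the following theorem of Claus (1981), in the form given by Rote (2024, Theorem 5).

> It is undecidable, given five rational stochastic 9 × 9 matrices, a start state and an accepting state, whether some word leads from the start state to the accepting state with probability greater than 1/9.

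Call an instance *positive* if such a word exists, and *negative* otherwise. The positive instances are recursively enumerable, so the negative ones are not.

**Theorem 9.** *The following hold for models with rational entries and for bounded DSRs, even when the numbers of actions and outcomes are bounded by an absolute constant.*

*(a) It is undecidable whether a model with 110 states and contractible utility has a strictly proper DSR.*

*(b) Among models with at most 243 states, whose utility need not be contractible, neither the set of those with a right-action proper DSR nor its complement is recursively enumerable. The same holds for DSRs with a positive margin.*

*(c) There is a computable family of models with 111 states, each of which has either B(ε) = Θ(1/ε) or B(ε) = ε^(−2+o(1)), and for which it is undecidable which case holds.*

*Proof.* Take an instance with start state v. Add two states α and β, which are absorbing under every letter. Add a sixth letter that moves the accepting state to α with probability 17/18, moves each other original state to α with probability 4/9, and moves the remaining mass to β.

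Let V be the resulting set of 11 states. For every word w, the belief M_w v has either no mass or all its mass on {α, β}. If the acceptance probability just before the first use of the sixth letter is x, then α receives mass 4/9 + x/2. So the instance is positive exactly if some M_w v has more mass on α than on β.

Put y⁺ = v and y⁻ = β. We build three systems. Constant maps are stochastic matrices, so all three have the form (2).

*First system.* Let E be the invertible stochastic matrix that sends α to (α+β)/2 and fixes the other states. It maps Δ(V) onto {x : x(α) ≤ x(β)}. Impose the single constraint

$$g(Ez)\le\frac17\Big(\sum_{j=1}^6g(M_jEz)+g(v)\Big). \tag{11}$$

Suppose that the instance is negative. Let X be the closure of the set of all M_w v. This compact set contains v, is mapped into itself by each M_j, and lies in the image of E. At a maximizer of g on X, inequality (11) cannot be strict. So there is no strict solution.

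Suppose that the instance is positive, with a witness of length n. Define

$$g(x)=\sum_{|w|\le n}7^{-|w|}\big((M_wx)(\alpha)-(M_wx)(\beta)\big)^+ .$$

This function is convex and piecewise linear, with g(v) > 0 = g(β). On the image of E, the term for the empty word vanishes. Grouping the other words by their first letter gives

$$g(Ez)\le\frac17\sum_{j=1}^6g(M_jEz). \tag{12}$$

So g is a strict solution. Theorem 6(a) yields a model with 11 · 10 = 110 states and proves part (a).

*Second system.* Replace g(v) by g(β) in (11). For a positive instance, (12) shows that the same g is a piecewise linear separating solution.

For a negative instance, let g have slack η ≥ 0 and let M be its maximum on X. Then M ≤ (6M + g(β))/7 + η. Hence g(v) ≤ M ≤ g(β) + 7η. So there is no separating solution, and η ≤ κ(η) ≤ 7η for η ≤ 1.

Theorem 6(b) yields a model with 111 states. For a positive instance, it has a DSR with a margin, and B(ε) = Θ(1/ε) by Proposition 4 and Theorem 5. For a negative instance, it has no right-action proper DSR, and B(ε) = ε^(−2+o(1)) by (4). This proves part (c). It also shows that the models without a rule are not recursively enumerable.

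*Third system.* Let e = (α+β)/2, and impose the seven constraints

$$g(M_jz)\le g(z)\quad(j=1,\dots,6),\qquad g(v)\le g(e).$$

For a negative instance, take g(x) = sup_w (M_w x)(α). It is convex and Lipschitz and satisfies the first six constraints. Also g(β) = 0 < g(v) ≤ 1/2 = g(e). So it is a separating solution.

For a positive instance, e lies strictly between β and some x = M_w v. Any solution has g(x) ≤ g(v) ≤ g(e). Convexity then forces g(e) ≤ g(β), so the solution does not separate.

Theorem 6(b) yields a model with 11 · 22 + 1 = 243 states. It has a DSR with a margin if the instance is negative, and no right-action proper DSR otherwise. So the models with a rule are not recursively enumerable either. ∎

Condition 5 of Theorem 5 asks whether *there is* an integer L that works *for all* trees. For a fixed L and a fixed tree, the condition is a first-order statement about real numbers, which is decidable (Tarski, 1951). Part (b) shows that no characterization by a decidable condition can make do with only one of these two kinds of quantifier.

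#### 3.5.2 No bound on the menu

One might expect to need only one contract per action when only a recommendation is wanted. This is false even with a fixed number of actions.

**Corollary 10.** *Among rational models with 111 states that have a right-action proper DSR with finitely many contracts, the least number of contracts needed is not bounded by any computable function of the model's description length.*

*Proof.* For a given n, the existence of at most n contracts such that every best contract has an optimal action is a first-order statement about real numbers. It is therefore decidable. For the second system above, such a menu exists for some n if the instance is positive. If the instance is negative, none exists, since by Section 2.1 it would give a right-action proper DSR. A computable bound on n would decide the instance. ∎

#### 3.5.3 No finite list of rates

Proposition 4 confines finite budgets to the range between 1/ε and 1/ε². The intermediate possibilities do occur.

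**Theorem 11.** *For every rational ζ ∈ (0, 1/2), there is a rational model with*

$$B(\varepsilon)=\varepsilon^{-\gamma+o(1)},\qquad \gamma=2-\frac1{\log_2(1/\zeta)} .$$

*These exponents are dense in (1,2). For ζ = 1/3, the exponent is 2 − log₃2.*

*Proof.* Take any automaton with start state y⁻ and accepting state y⁺, and impose g(Mz) ≤ g(z) for each letter M. Put

$$\operatorname{fail}(w)=1-(M_wy^-)(y^+),\qquad \psi(\eta)=\inf_w\big(\operatorname{fail}(w)+\eta|w|\big).$$

A 1-Lipschitz g with slack η satisfies

$$g(y^+)\le g(M_wy^-)+2\operatorname{fail}(w)\le g(y^-)+\eta|w|+2\operatorname{fail}(w).$$

So κ ≤ 2ψ. Conversely, the function g(x) = sup_w [(M_w x)(y⁺) − η|w|] is convex and 1-Lipschitz and has slack η. It has g(y⁺) = 1 and g(y⁻) = 1 − ψ(η). So κ ≥ ψ.

We use five states: *idle* (the start), *good*, *bad*, and the absorbing states *accept* and *reject*. There are two letters.

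- *Toss* sends idle to good or bad with equal probability. It sends good to accept and bad to reject.
- *Wait* keeps good with probability 1/2 and bad with probability ζ, and otherwise returns them to idle. It keeps idle.

Write ζ = 2^(−1−ν), with ν > 0. A *round* runs from one toss to the next. If it starts with idle mass i and contains k waits, it adds i·2^(−k−1) to acceptance and 2^(−νk) times as much to rejection.

Consider a word of length n that is accepted with probability at least 1/2. The rounds with 2^(−k) < 1/(2n) contribute less than 1/4 to acceptance. The other rounds therefore contribute at least (2n)^(−ν)/4 to rejection. So every word of length n ≥ 1 has fail(w) ≥ (2n)^(−ν)/4, and

$$\psi(\eta)\ge\eta^{\nu/(1+\nu)}/C .$$

In the other direction, use ⌈2νk2^k⌉ rounds of k waits each. The rejected mass is at most 2^(−νk), and the unabsorbed mass is at most e^(−νk). The word has length O(k²2^k). Choosing 2^k within a factor of two of η^(−1/(1+ν)) gives

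$$\psi(\eta)\le C\eta^{\nu/(1+\nu)}\log^2(1/\eta).$$

By (4), the budget exponent is 1 + ν/(1+ν) = γ. ∎

### 3.6 Related work

#### 3.6.1 Partial monitoring

Our models have the same ingredients as finite partial monitoring games, and the orthogonality condition of Proposition 4 corresponds to global observability there. For a learner who plays such a game for T rounds, Bartók et al. (2014) show that minimax regret is 0, √T, T^(2/3) or T, up to logarithmic factors. The class is determined by finitely many linear conditions. Theorems 9(c) and 11 show that there is no such classification for a principal who buys the information from an expert in a single round.

#### 3.6.2 Probabilistic automata

Reductions from probabilistic automata are a standard source of undecidability in planning over unbounded horizons (Madani, Hanks and Condon, 2003). Our third system borrows the idea of amplifying any excess over a threshold from the work of Blondel and Tsitsiklis (2000) on bounded matrix products. The automaton in Theorem 11 is a variant of the race between two coins used by Gimbert and Oualhadj (2010). The new step is Theorem 6, which places these processes inside a static incentive problem.

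## 4 Conclusion

We have studied elicitation for decision making when the principal knows a finite-state model and the expert may hold any belief over its states. The best action can be elicited with a positive margin exactly when the gain of closed walks is bounded in proportion to their length. This is also exactly when a budget of order 1/ε suffices for regret ε. No algorithm can test this condition. Even with contractible utility, no algorithm can tell whether a bounded rule elicits an honest forecast together with the best action. A characterization for arbitrary evidence structures therefore cannot be as explicit as the one Oesterheld and Conitzer found for the unrestricted case.

Our hard models have a constant but very large number of actions, and their outcome distributions are in special position. We do not know the smallest number of actions at which undecidability appears, or whether the problem becomes decidable for generic models. We have also left unbounded scores and multiple experts aside. The natural next step is to find the classes of evidence structures for which good scoring rules can be computed.
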